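# Learning to Control without Communication: Minimax Regret Θ(log³ T) for Linear-Quadratic Teams with Private Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Several stations control a known linear plant with nondegenerate Gaussian noise, each through its own packet-dropping actuation link. Every station sees the state and, after acting, its own part of a quadratic team cost. The cost matrices are bounded, uniformly positive definite, and chosen in advance by an adversary. The stations share a random seed but have no link to one another, so they can exchange information only by disturbing the plant. We prove that the minimax expected regret over T steps, against the best joint linear gain in hindsight, is $\Theta(\log^3T)$. This holds for every mean-square stabilizable plant with a nonzero state matrix and two or more stations, each able to affect the state. Public costs allow regret $\mathcal O(\log T)$. The loss of all explicit communication therefore has a price that is unbounded, but only polylogarithmic.**

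## I. Introduction

In power networks and traffic systems, several stations act on one physical process over unreliable links, and each knows only its own prices. Control over such links is well understood when the costs are known [3], [4]. Aggarwal, Velicheti and Başar [1], building on [2], considered adversarial costs that are revealed after each action, and gave an $\mathcal O(\sqrt T)$ regret bound for one controller with lossy actuation. In their model the cost data reach the learner for free. With several stations, these data must themselves be communicated. We determine how well a team can learn when it has no communication link at all.

The only remaining channel is the plant, as in Witsenhausen's problem [5]. A station can encode a message in its input, and the others can read it from the state. The message must overcome the process noise, and the energy this takes is added to the regret. Meanwhile, new private data arrive at every step.

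Our contributions, for a known plant and under Assumption 1 below, are as follows. (a) We construct a team strategy with expected regret $\mathcal O(\log^3T)$. It needs no acknowledgments and works throughout the mean-square stabilizable region. (b) We show that every team strategy has worst-case regret $\Omega(\log^3T)$, on every such plant, even with acknowledgments or lossless actuation. (c) Under an explicit algebraic condition, the same rate holds when one station sees all the costs.

For a single controller with lossless actuation, polylogarithmic regret is known for strongly convex costs [6], [7], and $\mathcal O(\log T)$ under a boundedness assumption [8]. The closest multi-agent results supply the information that we withhold. The agents in [9] have private costs and obtain $\mathcal O(\sqrt T)$ regret by communicating over a network, while those in [10] observe the common cost and each other's inputs. Unknown dynamics under information constraints are treated in [11], [12]. The capacity of a controlled plant as a channel is studied in [13], [14], and implicit communication is used for multiplayer bandits in [15]. In strongly convex online optimization, $S$ rounds of communication give regret about $T/S$ [16], and $S$ randomized updates give $\tilde{\mathcal O}(T/S^2)$ [17]. Charging a constant per update in the latter bound would suggest a regret near $T^{1/3}$ here. We know of no earlier regret bound for the present information pattern.

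The proofs borrow several ideas. Telescoping variances over time scales comes from selective prediction [18], [19], and computing a sum from linear hashes comes from [20]. The lower bound exploits the logarithmic growth of the triangular part of the Hilbert matrix [21]. Bounding information by regret, and using the van Trees inequality [22], are familiar from adaptive control [23], [24].

Sec. II states the problem and Sec. III treats the benchmark. Sec. IV turns the plant into a channel, and Sec. V gives the strategy and the main theorems. An example (Sec. VI) and a discussion (Sec. VII) follow. Two appendices prove the upper and lower bounds.

*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. We write $|x|_P^2=x^\top Px$, $\|x\|_s=(\mathbb E|x|^s)^{1/s}$ and $L=\lceil\log_2T\rceil$. Positive constants $c,C$ may change between occurrences and depend only on the plant, the drop probabilities and the cost bounds. The horizon $T$ is known and exceeds such a constant.

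## II. Problem Formulation

Stations $i=1,\dots,N$ control the plant

$$X_{k+1}=AX_k+\sum_{i=1}^N\alpha^i_kB_iU^i_k+W_k,\qquad X_1=W_0. \tag{1}$$

Here $X_k\in\mathbb R^n$, and $W_k\sim\mathcal N(0,\Omega)$ with $\Omega\succ0$. The variable $\alpha_k^i$ equals $0$ with probability $p_i$ and $1$ with probability $\bar p_i=1-p_i$. All noises and drops are independent.

Stack the inputs into $U_k\in\mathbb R^m$, and put $B=[B_1\cdots B_N]$ and $D_k=\mathrm{Diag}(\alpha^1_kI,\dots,\alpha_k^NI)$. For a generic copy $D$ of $D_k$, let

$$A_K=A+BDK,\qquad \mathcal T_K(\Sigma)=\mathbb E[A_K\Sigma A_K^\top].$$

A gain $K$ is *stabilizing* if $\mathcal T_K$ has spectral radius below one.

An adversary fixes symmetric matrices $(Q^i_k,R^i_k)$ before the start. In a team strategy $\mathcal C$, the input $U_k^i$ is a measurable function of the states $X_1,\dots,X_k$, the station's own past costs $(Q^i_j,R^i_j)_{j<k}$, and a shared random seed. The seed is independent of the costs, noises and drops, and includes any private randomization. The team cost is

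$$J_T(\mathcal C)=\mathbb E\sum_{k=1}^T\sum_{i=1}^N\left(X_k^\top Q^i_kX_k+\alpha^i_kU_k^{i\top}R^i_kU^i_k\right). \tag{2}$$

**Assumption 1.** *A stabilizing gain exists, $A\ne0$, and $N\ge2$. Each station has $B_i\neq0$ and $p_i<1$. The costs are arbitrary subject to $\zeta_0I\preceq Q^i_k,R^i_k\preceq\zeta_1I$, where $0<\zeta_0<\zeta_1$. The stations know $A,B,\Omega,\zeta_0,\zeta_1$ and all $p_i$.*

**Problem 1.** *Let $J_T(K)$ be the cost of $U_k=KX_k$. Determine the order of*

$$\mathcal R_T^*=\inf_{\mathcal C}\ \sup_{(Q^i_k,R^i_k)}\Big[J_T(\mathcal C)-\inf_{K\in\mathbb R^{m\times n}}J_T(K)\Big].$$

Let $Z_k=(X_k;U_k)$ and $Y_k=\mathrm{Diag}(\sum_iQ^i_k,\bar p_1R^1_k,\dots,\bar p_NR^N_k)$, so that $J_T=\mathbb E\sum_kZ_k^\top Y_kZ_k$. Write $Y_k=\sum_iY^i_k$, where $Y_k^i$ contains the matrices of station $i$, and put $\bar Y_t=t^{-1}\sum_{k\le t}Y_k$. The possible values of $Y_k$ form a compact convex set $\mathcal Y$ of positive definite matrices. Its center $Y^0$ corresponds to $Q^i=R^i=\bar\zeta I$, where $\bar\zeta=(\zeta_0+\zeta_1)/2$.

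The word *adapted* refers to the filtration $\mathcal F_k$ generated by the adversary's choices, the seed, and $(D_j,W_j)_{j<k}$.

## III. The Benchmark Policy Set

For a stabilizing $K$ and a symmetric $Y=\mathrm{Diag}(Q,R)$, define $\Sigma(K)$ and $P=P(K,Y)$ by

$$\Sigma=\mathcal T_K(\Sigma)+\Omega,\qquad P=Q+K^\top RK+\mathbb E[A_K^\top PA_K].$$

The steady-state cost is $f(K,Y)=Tr[(Q+K^\top RK)\Sigma(K)]=Tr(P\Omega)$. Put

$$F(K,Y)=RK+\mathbb E[DB^\top PA_K],\qquad H(K,Y)=R+\mathbb E[DB^\top PBD].$$

The functions $P,f,F,H$ are smooth in $K$ and linear in $Y$. For any adapted input $U_k=KX_k+v_k$, expanding the squares gives

$$Z_k^\top YZ_k+\mathbb E[X_{k+1}^\top PX_{k+1}\mid\mathcal F_k]-X_k^\top PX_k=f(K,Y)+2v_k^\top FX_k+v_k^\top Hv_k. \tag{3}$$

Averaging in the steady state of a stabilizing gain $K+\Delta$ yields

$$f(K+\Delta,Y)-f(K,Y)=Tr\big[(2\Delta^\top F+\Delta^\top H\Delta)\Sigma(K+\Delta)\big]. \tag{4}$$

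We use one classical fact [25]. If a stabilizing gain exists and $Y\succ0$, the generalized Riccati equation has a stabilizing solution. Equivalently, some stabilizing $K(Y)$ satisfies $F(K(Y),Y)=0$. By (4), it is the unique minimizer of $f(\cdot,Y)$. Write $V(Y)$ for the minimum and $P(Y)=P(K(Y),Y)$.

Where $F=0$, we have $\partial_KP=0$ and hence $\partial_KF[\Delta]=H\Delta$. By the implicit function theorem $K(Y)$ is smooth, and its derivative in a direction $\dot Y$ is

$$-H^{-1}F(K(Y),\dot Y). \tag{5}$$

The first lemma is the gradient domination property of [26]. Gradients are taken in $K$.

**Lemma 1.** *For $\theta,Y\in\mathcal Y$, $\ f(K(\theta),Y)-V(Y)\le C|\nabla f(K(\theta),Y)|^2$.*

*Proof.* By (4), $\nabla f=2F\Sigma(K)$, and $\Sigma(K)\succeq\Omega$. Take $K=K(\theta)$ and $K+\Delta=K(Y)$ in (4). Completing the square bounds the right side below by $-Tr[F^\top H^{-1}F\Sigma(K(Y))]\ge-C|F|^2$. □

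**Lemma 2.** *We have $\inf_KJ_T(K)\ge TV(\bar Y_T)-C$.*

*Proof.* We may assume $J_T(K)\le T\max_{\mathcal Y}V$. The covariances $\Sigma_k=\sum_{j<k}\mathcal T_K^j(\Omega)$ increase with $k$, so $Tr\,\Sigma_{\lfloor T/2\rfloor}\le C$. For large $T$, some $k<\lfloor T/2\rfloor$ therefore has $\Sigma_{k+1}-\Sigma_k\preceq\Omega/2$, that is, $\mathcal T_K(2\Sigma_k)+\Omega\preceq2\Sigma_k$.

Thus $K$ is stabilizing and $\Sigma:=\Sigma(K)\preceq C\Omega$. It follows that $\mathcal T_K(\Sigma)\preceq(1-c)\Sigma$, and $\Sigma_j\succeq(1-(1-c)^j)\Sigma$ for all $j$. Since $Y_j\preceq C\bar Y_T$, we obtain $J_T(K)\ge(T-C)f(K,\bar Y_T)\ge TV(\bar Y_T)-C$. □

We next need stability under changing gains. For $\theta\in\mathcal Y$, the equation defining $P=P(\theta)$ gives $\mathbb E|A_{K(\theta)}x|_P^2\le(1-c)|x|_P^2$. By continuity and compactness, there are $r>0$, $\nu\in(2,4]$ and $\gamma\in(0,1)$ such that

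$$\big(\mathbb E|A_Kx|_{P(\theta)}^\nu\big)^{1/\nu}\le\gamma^2|x|_{P(\theta)}\quad\text{whenever }\theta\in\mathcal Y,\ |K-K(\theta)|\le r. \tag{6}$$

The gains in (6) form a compact set of stabilizing gains. On it, $\Sigma(\cdot)$ is Lipschitz, and $f$ and its first two derivatives are bounded.

**Definition 1.** *An adapted gain sequence is regular if $|K_k-K(\theta_k)|\le r$ for an adapted anchor $\theta_k\in\mathcal Y$ that changes only at prescribed times, at least $L$ steps apart.*

**Lemma 3.** *Let $(K_k)$ be regular.*

*1) If $x_k$ is adapted, $x_1=e_0$ and $x_{k+1}=(A+BD_kK_k)x_k+e_k$, then $\|x_k\|_s\le C\sum_{j<k}\gamma^{k-j}\|e_j\|_s$ for $s\in\{2,\nu\}$.*

*2) If the gains and anchors are deterministic, the cost of $U_k=K_kX_k$ is at most $\sum_kf(K_k,Y_k)+C+C\sum_k|K_{k+1}-K_k|$.*

*Proof.* By (6), each step contracts the $L^s$ norm of $|x|_{P(\theta)}$ by $\gamma^2$. A change of anchor multiplies it by at most a constant, which is below $\gamma^{-L}$ for large $T$. Minkowski's inequality gives 1).

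For 2), the error $E_k=\mathbb E[X_kX_k^\top]-\Sigma(K_k)$ obeys $E_{k+1}=\mathcal T_{K_k}(E_k)+\Sigma(K_k)-\Sigma(K_{k+1})$. Products of the maps $\mathcal T_{K_k}$ decay geometrically by 1). Hence $\sum_k|E_k|\le C+C\sum_k|K_{k+1}-K_k|$. □

## IV. Communication through the Plant

In this section $U_k=K_kX_k+s_k$, where the gains are regular and known to all stations, and $s_k$ is a bounded pulse. The anchor is fixed during each transmission. Put $c_0=1+\nu/(\nu-2)$.

**Lemma 4 (Broadcast).** *A station can broadcast $\ell\ge L$ bits in a prescribed number of steps, at most $C\ell$, with $|s_k|\le C$ and error probability at most $T^{-c_0}$. All stations decode the same message.*

*Proof.* Let $\Psi_k=1+|X_k|_{P(\theta)}$. By (6), there is a constant $\Psi^*$ such that $\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le\gamma\Psi_k$ whenever $\Psi_k>\Psi^*$ and $s_k=0$. Call time $k$ *quiet* if $\Psi_k\le\Psi^*$. All stations recognize quiet times, and pulses are sent only then. At such times $|(A+BD_kK_k)X_k|\le C_1$.

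*Sending one bit.* Let $p=\max_ip_i$, and choose an integer $\varrho$ with $((1+p)/2)^\varrho\le1/16$. Choose $C_2$ with

$$\mathbb P(|W_k|\ge C_2)\le\min\{(1-p)/2,\ 1/(16\varrho)\}.$$

A bit occupies $\varrho$ successive quiet times. To send $1$, station $i$ adds at each of them a fixed input $u_i$ with $|B_iu_i|=2(C_1+C_2)$. To send $0$, it adds nothing. Everyone reads $1$ if $|X_{k+1}|\ge C_1+C_2$ at any of these times. When $|W_k|<C_2$, this threshold is reached exactly when a pulse is delivered. The bit is thus misread with conditional probability at most $1/16$, given the past.

*Coding.* The Gilbert–Varshamov bound provides a binary code of length $\ell'$, distance at least $\ell'/4$ and size at least $2^{\ell'/6}$. By Azuma's inequality, $\ell'/8$ or more bits are misread with probability at most $e^{-\ell'/512}$. Take $\ell'$ to be a large constant multiple of $\ell$, so that this is below $T^{-c_0}/2$.

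*Duration.* At quiet times, $\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le\gamma\Lambda\Psi_k$ for a constant $\Lambda\ge1$. Count time from the start of the broadcast, and let $n_t$ be the number of quiet times before $t$. Then $\Psi_t\gamma^{-t}\Lambda^{-n_t}$ is a supermartingale, and $\mathbb E\Psi_0\le C$ by Lemma 3. Therefore $\mathbb P(n_t<\varrho\ell')\le C\gamma^t\Lambda^{\varrho\ell'}$. This is below $T^{-c_0}/2$ when $t$ is a large constant multiple of $\ell$. □

The stations will need sums of private vectors, and the summands may be large while the sum is small. The next protocol has a duration governed by the sum alone.

**Lemma 5 (Summation).** *Let station $i$ hold $z^i\in\mathbb Z^d$, where $d\le mnL$ and $z=\sum_iz^i\in[-T,T]^d$. There is a protocol of broadcasts that always stops within $CL^2$ steps. If its broadcasts are decoded correctly, then outside a set of seeds of probability $T^{-c_0}$ it returns $z$ within $C(L+|z|^2)$ steps.*

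*Proof.* Fix a prime $q\ge2^{2d+L}T^{c_0+1}$ with $\log q\le CL$. In round $j$, the seed supplies a fresh uniform $r_j\in\mathbb Z_q^d$, and each station broadcasts $\langle r_j,z^i\rangle\bmod q$. This takes $CL$ steps and reveals $\langle r_j,z\rangle\bmod q$.

For $j\le d$, let $\mathcal Z_j$ consist of the integer points of $[-T,T]^d$ with $\ell_1$ norm at most $jL$. Let $\mathcal Z_{d+1}$ consist of all integer points of that cube. Stop at the first $j$ for which a point of $\mathcal Z_j$ matches all $j$ hashes, and return the first such point. If none is found by round $d+1$, return $0$.

A wrong point matches with probability $q^{-j}$. For $j\le d$ we have $\#\mathcal Z_j\le2^d\binom{d+jL}{d}\le2^{2d+jL}$, and $\#\mathcal Z_{d+1}\le q^d$. The probability of any false match is at most $(d+1)T^{-c_0-1}\le T^{-c_0}$. Otherwise $z$ is returned within $1+|z|_1/L$ rounds. Finally, $|z|_1\le|z|^2$ for integer vectors. □

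## V. Regret Analysis

The strategy runs in $\mathcal O(L)$ epochs. In each, the stations anchor their gain at the optimum for the past costs. At about $L$ random times they compute averages of the recent team gradient over up to $L$ window lengths. They then correct the gain on the bet that each average persists for as long again. We will show that the bets pay for their own transmission, up to a constant per average. This accounts for the three factors of $L$.

Let $M$ be the power of two in $[L,2L)$. A *block* consists of $\lambda=\Theta(L^2)$ steps, enough for a summation or for the broadcasts in line 3 below. Small constants $h,\delta>0$ are fixed in Appendix A.

The first epoch starts after time $t_0=\lceil M\lambda/\delta\rceil$. For an epoch starting after time $t$, let $J$ be the largest integer with

$$2^J\lambda\le\delta t,\qquad t+(2^J+1)\lambda\le T. \tag{7}$$

If no $J$ with $2^J\ge M$ qualifies, the stations keep their last anchor until time $T$. Otherwise the epoch has one set-up block, followed by working blocks $b=1,\dots,2^J$. Put

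$$\tau_l=2^l,\qquad\rho_l=\sqrt{\tau_l/\tau_J},\qquad w_l=1+\sum_{l<l'<J}\Big(\frac1M+\rho_{l'}\Big).$$

Since $J\le M$ and $\sum_{0\le l<J}\rho_l\le3$, we have $1\le w_l\le5$ for $-1\le l<J$.

**Algorithm 1** Online LQ Control without Links

1. Start with the anchor $\theta=Y^0$. At all times, $K_k$ is $K(\theta)$ plus the sum of the active corrections, that sum being projected onto the ball of radius $r$. Each station applies its rows of $K_kX_k$, plus its pulse.
2. **for** each epoch, starting after time $t$, **do**
3. In the set-up block, station $i$ broadcasts $t^{-1}\sum_{k\le t}Y^i_k$ to accuracy $1/T$. At the end of the block, $\theta$ becomes the projection onto $\mathcal Y$ of the decoded sum.
4. Split $\{0,\dots,\tau_J-1\}$ into $M$ equal intervals. Use the seed to draw independent uniform points $\sigma_1,\dots,\sigma_M$, one from each.
5. In working block $b$, station $i$ records the block average $G^i_b$ of $\nabla f(K(\theta),Y^i_k)$. Set $G_b^i=0$ for $b\notin\{1,\dots,\tau_J\}$.
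6. At the start of block $\sigma_j+1$, station $i$ forms, for $0\le l<J$, the matrix $-\frac{hw_l}{M}\sqrt{\lambda/\tau_l}\sum_{\sigma_j-\tau_l<b\le\sigma_j}G^i_b$. It rounds each entry to an adjacent integer, independently and without bias.
7. One run of Lemma 5 computes the sums over $i$ of these matrices, $z_j=(z_{j,l})_{0\le l<J}$.
8. The correction $z_{j,l}/\sqrt{\lambda\tau_l}$ is active from the end of that run until the end of block $\min\{\sigma_j+\tau_l,\tau_J\}$.
9. **end for**

Every station, including the sender, acts on the decoded messages. The gains are therefore common to all stations and regular, even after an error.

**Theorem 1.** *Under Assumption 1, there are constants $c,C>0$ such that, for all sufficiently large $T$,*

$$c\log^3T\le\mathcal R^*_T\le C\log^3T.$$

*Algorithm 1 attains the upper bound. The lower bound holds even if every station also observes all past packet drops.*

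The lower bound need not depend on the costs being split among the stations.

**Theorem 2.** *Let Assumption 1 hold, and let station 1 also observe the past costs of all the others. Suppose that, for some symmetric $S$, the matrix $\mathbb E[DB^\top SA_{K(Y^0)}]$ is nonzero while its rows belonging to station 1 vanish. Then the minimax regret is still $\Theta(\log^3T)$. Such an $S$ exists if all $p_i=0$, $A$ is invertible, and $\mathrm{range}\,B_1\ne\mathrm{range}\,B$.*

*Proof.* Appendix A proves the upper bound for both theorems. Appendix B proves the remaining statements. □

For comparison, suppose that all costs are public, and follow the leader with $K_k=K(\bar Y_{k-1})$, in the spirit of [8]. The gain and the matrix $P$ change by $\mathcal O(1/k)$ at step $k$, so the proof of Lemma 3 still applies. Induction gives $\sum_kf(K_{k+1},Y_k)\le TV(\bar Y_T)$. With Lemma 2, the regret is $\mathcal O(\log T)$.

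## VI. An Example

Consider $X_{k+1}=2X_k+\alpha^1_kU^1_k+\alpha^2_kU^2_k+W_k$ with $p_1=p_2=p$. Direct minimization gives

$$\min_K\mathbb E A_K^2=\frac{4p}{2-p}.$$

The plant is stabilizable exactly when $p<2/5$, whereas one station alone needs $p<1/4$. Theorem 1 gives minimax regret $\Theta(\log^3T)$ for every fixed $p<2/5$. This includes the range in which neither station can stabilize the plant by itself. Within the stabilizable region, packet drops affect the constants but not the order of the regret.

## VII. Conclusion & Discussions

Under Assumption 1, a team with private costs and no links has minimax expected regret $\Theta(\log^3T)$, compared with $\mathcal O(\log T)$ for public costs. Two restrictions deserve comment.

*The adversary:* As in [1], [2], the costs are fixed in advance and regret is measured in expectation. The analysis of the random bets uses both properties. We make no claim about high-probability regret or costs that react to the state.

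*Computation and observation:* The decoders use exhaustive search, and we have not optimized the constants. The common view of the state is what keeps the stations in agreement. Efficient decoding, and independent losses on the links from the plant to the stations, remain open.

## Appendix A: The Upper Bound

Fix the costs. In the *ideal run*, every broadcast is decoded correctly, and every summation stops at the first round whose candidate set contains the true sum and returns that sum. Its anchors are deterministic. Its gains $K_k^\circ$ and its set $\mathcal B$ of broadcasting steps depend only on the seed.

Consider one epoch of the ideal run. Put $G_b=\sum_iG^i_b$ and $\Gamma=\sum_bG_b$, and let the constant $G$ bound all $|G_b|$. Assume $h\le\min\{1,r/(30G)\}$. Until $h$ and $\delta$ are fixed, constants do not depend on them. The entries of $z_j$ are $\mathcal O(\sqrt T)$, so Lemma 5 applies.

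Ignoring the time spent on summations, the total correction in block $b$ is

$$d_b=\sum_{j=1}^M\phi_j(b),\qquad\phi_j(b)=\sum_{l=0}^{J-1}\frac{z_{j,l}}{\sqrt{\lambda\tau_l}}\mathbf 1\{\sigma_j<b\le\sigma_j+\tau_l\}.$$

At most $\tau_lM/\tau_J+2$ of the indicators at level $l$ are nonzero. The norms of all the terms of $d_b$ therefore sum to at most

$$\sum_{l<J}\Big(\frac{\tau_lM}{\tau_J}+2\Big)\Big(\frac{5Gh}M+\frac C{\sqrt{\lambda\tau_l}}\Big)\le15Gh+C\sqrt{M/\lambda}\le r.$$

Hence the projection in line 1 is inactive. Each $\phi_j$ also has total variation at most $2r$.

**Lemma 6.** *There is a deterministic $\Xi\ge0$ such that*

$$\mathbb E\sum_b\langle G_b,d_b\rangle\le-\frac h{\tau_J}\Big(\frac{|\Gamma|^2}2+\Xi\Big)+C, \tag{8}$$

$$\lambda\,\mathbb E\sum_b|d_b|^2+\sum_j\mathbb E|z_j|^2\le\frac{C\lambda h^2}{\tau_J}\Xi+CL^2. \tag{9}$$

*Proof.* Define

$$S_l(\sigma)=\sum_{\sigma-\tau_l<b\le\sigma}G_b,\qquad e_l=\frac1{\tau_l}\sum_{\sigma\in\mathbb Z}|S_l(\sigma)|^2,\qquad\Xi=\sum_{l=0}^{J-1}\Big(\frac1M+\rho_l\Big)e_l.$$

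Squaring $S_{l+1}(\sigma+\tau_l)=S_l(\sigma)+S_l(\sigma+\tau_l)$ and summing gives

$$\frac1{\tau_l}\sum_\sigma\langle S_l(\sigma),S_l(\sigma+\tau_l)\rangle=e_{l+1}-e_l.$$

Only $1\le\sigma<\tau_J$ contribute. Each is sampled with probability $M/\tau_J$, and the rounding is unbiased. Summation by parts then yields

$$\mathbb E\sum_b\langle G_b,d_b\rangle=-\frac h{\tau_J}\sum_{l=0}^{J-1}w_l(e_{l+1}-e_l)=-\frac h{\tau_J}\big(e_J+\Xi-w_{-1}e_0\big).$$

We have $e_0\le\tau_JG^2$. Also $\sum_\sigma S_J(\sigma)=\tau_J\Gamma$, with fewer than $2\tau_J$ nonzero terms, so $e_J\ge|\Gamma|^2/2$. This proves (8).

Rounding adds bounded variance to each entry, so

$$\sum_j\mathbb E|z_j|^2\le\frac{25\lambda h^2}{M\tau_J}\sum_{l<J}e_l+CMJ.$$

The normalized indicators $\tau_l^{-1/2}\mathbf 1_{(\sigma,\sigma+\tau_l]}$ have Gram matrix $(2^{-|l-l'|/2})$, whose row sums are below $6$. Thus $\lambda\sum_b|\phi_j(b)|^2\le6|z_j|^2$.

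The level-$l$ part of $\mathbb Ed_b$ is $-hw_l/\tau_J$ times a moving average of $S_l\mathbf 1_{[0,\tau_J)}$. Averaging does not increase the $\ell_2$ norm, so

$$\sum_b|\mathbb Ed_b|^2\le\frac{25h^2}{\tau_J}\Big(\sum_{l<J}\rho_l\sqrt{e_l}\Big)^2\le\frac{75h^2}{\tau_J}\sum_{l<J}\rho_le_l.$$

Finally, the $\phi_j$ are independent, so $\mathbb E|d_b|^2\le|\mathbb Ed_b|^2+\sum_j\mathbb E|\phi_j(b)|^2$. These bounds give (9). □

*Proof of the upper bound.* We proceed in four steps.

*Step 1: Decoding errors.* By Lemmas 4 and 5, the actual run departs from the ideal run with probability at most $2T^{1-c_0}$. Lemma 3 gives $\|Z_k\|_\nu\le C$ in the actual run. By Hölder's inequality, this event contributes at most $CT\cdot T^{(1-c_0)(1-2/\nu)}=C$ to the cost.

*Step 2: Pulses.* Outside that event, $Z_k=Z_k^\circ+Z^s_k$. Here $Z^\circ$ is the response to the noise under the gains $K^\circ_k$, and $Z^s$ is the response under the same gains to the inputs $s_k\mathbf 1\{k\in\mathcal B\}$. Conditionally on the seed, Lemma 3 gives

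$$\|Z_k^\circ\|_2\le C,\qquad\|Z^s_k\|_2\le C\sum_{j\in\mathcal B,\,j\le k}\gamma^{k-j}\le C.$$

The pulses thus add at most $C\,\mathbb E\#\mathcal B$ to the cost.

By (7), each epoch either multiplies the elapsed time by at least $1+\delta/2$ or halves the remaining time. For fixed $\delta$ there are $\mathcal O(L)$ epochs, and $\mathcal O(M\lambda)=\mathcal O(L^3)$ steps lie outside them. The gains $K_k^\circ$ have total variation $\mathcal O(L^2)$. Lemma 3 now gives

$$J_T(\mathcal C)\le\mathbb E\Big[\sum_kf(K_k^\circ,Y_k)+C\#\mathcal B\Big]+\mathcal O(L^2). \tag{10}$$

*Step 3: One epoch.* Let the epoch be $(t,t']$, with anchor gain $K=K(\theta)$. In working block $b$ we have $K^\circ_k=K+d_b$, except during summations. The set-up block and the summations occupy at most $\lambda+C\sum_j(L+|z_j|^2)$ steps. By Taylor's theorem and Lemma 6, the epoch's share of the expectation in (10) is at most

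$$\sum_{t<k\le t'}f(K,Y_k)-\frac{\lambda h}{2\tau_J}|\Gamma|^2-\frac{\lambda(h-Ch^2)}{\tau_J}\Xi+CL^2. \tag{11}$$

Fix $h$ so small that $Ch\le1$, and discard the term in $\Xi$.

*Step 4: Comparison with the leader.* Put $\Phi(t)=tV(\bar Y_t)$, which is nonnegative and nondecreasing. Since $\nabla f(K,\theta)=0$ and $|\theta-\bar Y_t|\le C/T$, we have $\sum_{k\le t'}\nabla f(K,Y_k)=\lambda\Gamma+\mathcal O(\lambda)$. Apply Lemma 1 at $\bar Y_{t'}$, and subtract $\sum_{k\le t}f(K,Y_k)\ge\Phi(t)$. This gives

$$\sum_{t<k\le t'}f(K,Y_k)\le\Phi(t')-\Phi(t)+\frac{C_3\lambda^2}t|\Gamma|^2+C\lambda.$$

Fix $\delta=h/(2C_3)$. By (7), the term in $|\Gamma|^2$ is canceled by the one in (11). Each epoch therefore contributes at most $\Phi(t')-\Phi(t)+CL^2$. Summing gives $J_T(\mathcal C)\le TV(\bar Y_T)+CL^3$, and Lemma 2 finishes the proof. □

## Appendix B: The Lower Bound

The adversary hides a parameter in noise with long memory. The memory makes the parameter harder to estimate by a factor of order $\log^2T$. It also makes the costs predictable, but we will show that the signaling needed to exploit this costs more than it earns.

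**Lemma 7.** *There is a symmetric $\dot Q$ such that $F(K(Y^0),\dot Y)\ne0$, where $\dot Y=\mathrm{Diag}(\dot Q,0)$. Under the hypothesis of Theorem 2, the rows of station 1 can be taken to vanish.*

*Proof.* Let $K=K(Y^0)$ and $Y^0=\mathrm{Diag}(Q,R)$. For symmetric $S$, the choice $\dot Q=S-\mathbb E[A_K^\top SA_K]$ gives $F(K,\dot Y)=\mathbb E[DB^\top SA_K]$. This proves the second claim.

Suppose this matrix vanishes for all $S$. Taking $S=P(Y^0)$ and using $F(K,Y^0)=0$ gives $RK=0$. Hence $K=0$, and $B^\top SA=0$ for all symmetric $S$. But nonzero vectors $a\in\mathrm{range}\,A$ and $b\in\mathrm{range}\,B$ satisfy $b^\top(ab^\top+ba^\top)a>0$, a contradiction. □

To verify the last sentence of Theorem 2, take $S=uu^\top$ with $B_1^\top u=0$ and $B^\top u\ne0$. Without drops, $F(K,Y^0)=0$ implies $A=(I+BR^{-1}B^\top P)(A+BK)$. So $A+BK$ is invertible, and $B^\top uu^\top(A+BK)$ has the required form.

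**The random costs.** Scale $\dot Q$ so that $|\dot Q|\le(\zeta_1-\zeta_0)/4$. In this appendix there are $\bar b$ blocks of a new length $\lambda$, starting at time $1$, where

$$\bar b=\lfloor T^{(1-2/\nu)/4}\rfloor,\qquad\lambda=\lfloor T/(2\bar b)\rfloor,\qquad\varepsilon=\varepsilon_0/\sqrt\lambda,\qquad\ell=1+\ln\bar b.$$

The constant $\varepsilon_0\le1$ is chosen last, and $c,C$ do not depend on it. As $T\to\infty$,

$$\varepsilon\ell\bar b\to0,\qquad\ell^2\bar b\lambda^{2/\nu-1}\to0,\qquad\ell\sqrt T/\lambda\to0. \tag{12}$$

Let $\vartheta,\xi_1,\dots,\xi_{\bar b}$ be independent, with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Define

$$\eta_b=\sum_{j\le b}\frac{\xi_j}{b-j+1},\qquad y_b=\varepsilon(\vartheta+\eta_b).$$

Then $|\eta_b|\le\ell$. In block $b$ the adversary uses

$$Q^1_k=\bar\zeta I+\chi_b\dot Q,\qquad Q^2_k=\bar\zeta I+(y_b-\chi_b)\dot Q,$$

and all other cost matrices equal $\bar\zeta I$. For Theorem 1, the masks $\chi_b$ are independent and uniform on $[-1,1]$. For Theorem 2, set $\chi_b=y_b$. After the last block, use $\chi=0$ and $y=\varepsilon\vartheta$. These costs satisfy Assumption 1.

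Fix a strategy, which may observe past drops. Expectations now include the random costs. We may assume that the expected cost is finite, so that all $Z_k$ are square integrable. Put

$$Y_\vartheta=Y^0+\varepsilon\vartheta\dot Y,\qquad K_\vartheta=K(Y_\vartheta),\qquad v_k=U_k-K_\vartheta X_k,\qquad\mathcal E=\sum_{k\le\bar b\lambda}\mathbb E|v_k|^2.$$

**Lemma 8.** *We have $\mathcal E\ge c\,\varepsilon_0^2\log^3T$.*

*Proof.* Let $k$ lie in block $b$, and put $\hat K_b=\mathbb E[K_\vartheta\mid y_1,\dots,y_b]$. Given $y_1,\dots,y_b$, the pair $(X_k,U_k)$ is independent of $\vartheta$. Moreover, $X_k$ contains the fresh noise $W_{k-1}$. Hence

$$\mathbb E|v_k|^2\ge\mathbb E|(K_\vartheta-\hat K_b)X_k|^2\ge c\,\mathbb E|K_\vartheta-\hat K_b|^2. \tag{13}$$

The filter from $\xi$ to $\eta$ has generating function $-\ln(1-x)/x$. With the $y_j$ held fixed, it follows that $\partial\xi_j/\partial\vartheta=-\kappa_{j-1}$, where

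$$\sum_{j\ge0}\kappa_jx^j=\frac{-x}{(1-x)\ln(1-x)}=\int_0^1(1-x)^{-a}\,da.$$

Thus $\kappa_0=1$ and, for $j\ge1$,

$$0\le\kappa_j=\int_0^1\prod_{s=1}^j\Big(1-\frac{1-a}s\Big)da\le\int_0^1(j+1)^{a-1}da\le\frac1{\ln(j+1)}.$$

The joint density of $(\vartheta,y_1,\dots,y_b)$ is proportional to $\varphi(\vartheta)\prod_{j\le b}\varphi(\xi_j)$. It is continuously differentiable with compact support. Since $\int\varphi'^2/\varphi=\pi^2$, its logarithmic derivative $\mathcal S$ in $\vartheta$ satisfies

$$\mathbb E\mathcal S^2=\pi^2\Big(1+\sum_{j<b}\kappa_j^2\Big)\le\frac{Cb}{\ln^2(b+1)}.$$

By (5) and Lemma 7, some entry $\psi(\vartheta)$ of $K_\vartheta$ has $|\mathbb E\psi'|\ge c\varepsilon$. Integration by parts gives $\mathbb E[(\hat\psi-\psi)\mathcal S]=\mathbb E\psi'$, where $\hat\psi$ is the same entry of $\hat K_b$. By Cauchy–Schwarz and (13), $\mathbb E|v_k|^2\ge c\varepsilon^2\ln^2(b+1)/b$. Summing gives $\mathcal E\ge c\lambda\varepsilon^2\ln^3\bar b$. □

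For a station $i$, let $\mathcal G_b$ be generated by $\vartheta$, the seed, its own costs in blocks $1,\dots,b$, the states $X_1,\dots,X_{b\lambda}$, and the drops before time $b\lambda$. Put $\hat\eta_b=\mathbb E[\eta_b\mid\mathcal G_b]$.

**Lemma 9.** *For every station, except station 1 in Theorem 2, $\ \sum_b\mathbb E\hat\eta_b^2\le C(1+\mathcal E)$.*

*Proof.* We first bound the mutual information $I(\xi;\mathcal G_{\bar b})$. The station's own costs, $\vartheta$ and the seed are jointly independent of $\xi$, except for station 2 in Theorem 1. Given $\vartheta$, that station sees $\varepsilon\eta_b-\chi_b$, which lies in an interval of length $2(1+\varepsilon\ell)$. Comparing differential entropies bounds its information by $\bar b\ln(1+\varepsilon\ell)\le1$.

Now reveal $X_1$, which is independent of everything so far, and then the pairs $(D_k,X_{k+1})$ in order. Compare their law given $\mathcal F_k$ with the law under the input $K_\vartheta X_k$, which depends only on revealed variables. The relative entropy is $\frac12\mathbb E_D|BDv_k|^2_{\Omega^{-1}}\le C|v_k|^2$. Its expectation bounds the corresponding term in the chain rule, so

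$$I(\xi;\mathcal G_{\bar b})\le1+C\mathcal E. \tag{14}$$

Let $\hat\xi=\mathbb E[\xi\mid\mathcal G_{\bar b}]$. Hoeffding's lemma gives $\ln\mathbb Ee^{\langle u,\xi\rangle}\le|u|^2/2$. By the variational formula for relative entropy, the divergence of the posterior of $\xi$ from its prior is at least $\langle u,\hat\xi\rangle-|u|^2/2$. Taking $u=\hat\xi$ yields

$$\mathbb E|\hat\xi|^2\le2I(\xi;\mathcal G_{\bar b}). \tag{15}$$

Finally, define $\mathsf H_{bj}=1/(b-j+1)$ for $j\ne b+1$, and $\mathsf H_{b,b+1}=0$. Hilbert's inequality [28] states that the matrix with entries $1/(i-j)$ off the diagonal, and zeros on it, has operator norm at most $\pi$. The same therefore holds for its submatrix $\mathsf H$.

The difference $(\mathsf H\xi)_b-\eta_b$ involves only $\xi_j$ with $j>b$. These have mean zero and are independent of $\mathcal G_b$. Consequently

$$\mathbb E|\hat\eta|^2=\mathbb E\langle\eta,\hat\eta\rangle=\mathbb E\langle\mathsf H\xi,\hat\eta\rangle=\mathbb E\langle\mathsf H\hat\xi,\hat\eta\rangle\le\pi\|\hat\xi\|_2\|\hat\eta\|_2.$$

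Together with (14) and (15), this proves the lemma. □

**Lemma 10.** *The fluctuating part of the cost satisfies*

$$\Big|\varepsilon\sum_b\sum_{k\in\text{block }b}\mathbb E[\eta_bX_k^\top\dot QX_k]\Big|\le(C\varepsilon_0+o(1))(1+\mathcal E),$$

*where $o(1)\to0$ as $T\to\infty$, uniformly over strategies.*

*Proof.* Write $X_k=X^\circ_k+X^v_k$, the responses under $K_\vartheta$ to the noise and to $v$. Lemma 3 and Young's convolution inequality give

$$\|X_k^\circ\|_\nu\le C,\qquad\sum_{k\le\bar b\lambda+1}\mathbb E|X^v_k|^2\le C\mathcal E. \tag{16}$$

*State energy in a block.* Let $\mathcal X_b=\sum_{k\in\text{block }b}|X_k|^2$. Apply (3) to $X^\circ$ with $Y=\mathrm{Diag}(I,0)$. It bounds the block sum of $|X_k^\circ|^2$ by $C\lambda$, plus a nonnegative term of bounded mean, plus $\lambda$ martingale differences bounded in $L^{\nu/2}$.

For martingale differences $\Delta_k$ and $1\le s\le2$, one has $\mathbb E|\sum_k\Delta_k|^s\le2\sum_k\mathbb E|\Delta_k|^s$ [27]. Taking $s=\nu/2$ and using (16), we find a constant $C_4$ with

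$$\sum_b\mathbb E(\mathcal X_b-C_4\lambda)_+\le C(\bar b\lambda^{2/\nu}+\mathcal E). \tag{17}$$

*Reduction to individual stations.* Apply (3) with $(K_\vartheta,\dot Y)$, multiply by $\varepsilon\eta_b$, and sum over all blocks. The term $f(K_\vartheta,\dot Y)$ contributes zero, since $\eta_b$ has mean zero and is independent of $\vartheta$. The terms in $P$ telescope within each block. By (16) and (12), they and the terms in $H$ contribute at most $C\varepsilon\ell(\bar b+\mathcal E)=o(1)(1+\mathcal E)$ in absolute value.

What remains is $2\varepsilon\sum_i\Theta_i$, where

$$\Theta_i=\sum_b\mathbb E\Big[\eta_b\sum_{k\in\text{block }b}v_k^{i\top}F_iX_k\Big]$$

and $F_i$ denotes station $i$'s rows of $F(K_\vartheta,\dot Y)$. It suffices to prove $|\Theta_i|\le C\sqrt\lambda(1+\mathcal E)$.

*Stations covered by Lemma 9.* The inner sum is $\mathcal G_b$-measurable, so we may replace $\eta_b$ by $\hat\eta_b$. By Cauchy–Schwarz, $|\hat\eta_b|\le\ell$, and (17),

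$$\Theta_i^2\le C\mathcal E\sum_b\mathbb E[\hat\eta_b^2\mathcal X_b]\le C\mathcal E\Big(\lambda\sum_b\mathbb E\hat\eta_b^2+\ell^2(\bar b\lambda^{2/\nu}+\mathcal E)\Big).$$

Lemma 9 and (12) bound this by $C\lambda(1+\mathcal E)^2$.

*Station 1 in Theorem 2.* Lemma 7 and smoothness give $|F_1|\le C\varepsilon$. By (16), $|\Theta_1|\le C\ell\varepsilon\sqrt{\mathcal E(T+\mathcal E)}$. By (12), this is at most $C\sqrt\lambda(1+\mathcal E)$. □

*Proof of the lower bounds.* Put

$$g_k=\mathbb E[Z_k^\top Y_\vartheta Z_k],\qquad a_k=\mathbb E|X_k|^2_{P(Y_\vartheta)},\qquad\bar V=\mathbb EV(Y_\vartheta).$$

Identity (3) with $(K_\vartheta,Y_\vartheta)$ gives

$$g_k+a_{k+1}-a_k\ge\bar V+c\,\mathbb E|v_k|^2. \tag{18}$$

Also $g_k\ge c_1a_k$ for a constant $c_1\in(0,1)$. To remove the terminal term, use the weights $\beta_k=1-(1-c_1)^{T-k}$. They satisfy $\beta_T=0$ and $\beta_{k-1}-\beta_k=c_1(1-\beta_k)$, so

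$$\sum_{k=1}^T\beta_k(a_{k+1}-a_k)\le\sum_{k=1}^T(1-\beta_k)g_k.$$

Multiply (18) by $\beta_k$ and sum. Since $\beta_k\ge1/2$ for $k\le T/2$, and $\sum_k(1-\beta_k)\le1/c_1$, we obtain

$$\sum_{k=1}^Tg_k\ge T\bar V+c\,\mathcal E-C.$$

The team's expected cost is this sum plus the fluctuating part in Lemma 10. Under the benchmark gain $K_\vartheta$, the state is independent of $\eta$, and its covariance given $\vartheta$ is at most $\Sigma(K_\vartheta)$. The expected cost of that gain is thus at most $T\bar V$.

The worst-case regret is at least the average regret, and hence at least

$$c\,\mathcal E-C-(C\varepsilon_0+o(1))(1+\mathcal E).$$

Fix $\varepsilon_0$ so small that this exceeds $(c/2)\mathcal E-C'$ for a constant $C'$ and all large $T$. Lemma 8 then gives regret $\Omega(\log^3T)$, which completes the proofs of Theorems 1 and 2. □
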